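\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eins}{\mathbf{1}}

\begin{document}

\title[Random walks with fading drift]{Random walks with fading drift --\\ the minimax detection delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walk with standard Gaussian innovations acquires, at an unknown time, a given nonnegative and nonincreasing drift. We study the smallest worst-case expected delay $D(\gamma)$ among all stopping rules with average run length at least $\gamma$. One explicit formula determines $D(\gamma)$ uniformly over all such drifts, up to a factor $1+o(1)$ in the delay and a factor $\gamma^{o(1)}$ in the run length. For the trend $a\sqrt{8n}$, which is as large as the stochastic trend, we find the exact order of $D(\gamma)$, logarithmic factors included. It has phase transitions at $a=1$ and at the golden ratio. For regularly growing information $I$ we also determine when the classical formula $D(\gamma)\sim I^{-1}(\log\gamma)$ is true. For $I(n)=c(\log n)^p+O(1)$ with $p>1$, it is true if and only if $p>2$.
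\end{abstract}

\maketitle

\section*{Introduction}

An integrated time series may absorb an event gradually, moving in one direction at a speed which dies out. Such a deterministic trend competes with the stochastic trend of the series. Steland (2005) monitored a random walk by a kernel smoother with bandwidth $h$, against local drifts $h^\beta m_0(j/h)$, where $j$ is the time since the change. He found that the normed delay has a deterministic limit for $\beta=0$ and a random limit for $\beta=-1/2$, and he asked which kernel is fastest for a given alternative. The underlying question is how fast any procedure can be when false alarms are controlled. The drift $j^{-1/2}$ is of particular interest, because it has the critical form $h^{-1/2}m_0(j/h)$ for all bandwidths at once.

We study this question in the model
$$
Y_n=Y_{n-1}+m_{n-q}+u_n,\qquad n\ge1,
$$
with independent standard normal $u_n$, an unknown change-point $q$, and a drift which is zero up to the change and satisfies $m_1\ge m_2\ge\dots\ge0$. Let $I(n)=\frac12\sum_{j\le n}m_j^2$, and let $D(\gamma)$ be the minimax expected delay at average run length (ARL) $\gamma$.

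For a constant drift, Lorden (1971) proved
\begin{equation}\label{classical}
D(\gamma)\sim I^{-1}(\log\gamma),\qquad\gamma\to\infty .
\end{equation}
Sharper results are due to Pollak (1985) and Moustakides (1986), and Lai (1998) treated general models with linearly growing information. The closest earlier work is Liang, Tartakovsky and Veeravalli (2021), who obtain (\ref{classical}) for non-stationary post-change observations. They assume $\log I^{-1}(x)=o(x)$ and point out that this excludes logarithmic information. Their upper bound also requires that a test started long after the change collect as much evidence as one started at the change, which fails if $m_j\to0$.

Square-root trends appear in Davis and Monroe (1984). They showed that Brownian motion plus $\varepsilon\sqrt{(t-U)_+}$, with $U$ uniform, is absolutely continuous with respect to Wiener measure for $\varepsilon<2$ and singular for $\varepsilon>\sqrt8$. Such random shifts belong to the theory of Gaussian multiplicative chaos; see Kahane (1985) and Shamov (2016). A related fixed-sample problem on trees was solved by Arias-Castro {\sl et al.} (2008). These papers do not treat the expected delay.

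We prove three results for the above model. The first is a formula for $D(\gamma)$ which holds uniformly over all nonincreasing drifts, up to a factor $1+o(1)$ in the delay and a factor $\gamma^{o(1)}$ in the ARL. It needs no growth or regularity condition. The second gives the exact order of $D(\gamma)$ when $I(n)=a^2\log n+O(1)$. There are five regimes, and for every $a>1$ the right side of (\ref{classical}) is too small by a power of $\gamma$. The third gives, for regularly growing information, the leading correction to (\ref{classical}) and a necessary and sufficient condition for it to vanish. The formula already fails when $I(n)$ is a multiple of $\log^2n$.

Several ideas are borrowed. Repeating a one-sided test at every candidate change-point is Lorden's construction. Bounding an error probability through the nearest indistinguishable alternative goes back to Hoeffding (1965). Truncated second moments and curved barriers are standard for branching Brownian motion and multiplicative chaos; see Bramson (1978), Roberts (2013) and Berestycki (2017). They are connected to the ARL constraint by Lemma~\ref{Lower}, which gives all our lower bounds.

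Section~\ref{Model} describes the model and the procedures. Section~\ref{General} treats general fading drifts, Section~\ref{Root} square-root trends, and Section~\ref{Slow} the range of validity of (\ref{classical}). The proofs are in the appendix.

\section{Model, method, and assumptions}\label{Model}

\subsection{Random walk model}

Let $Y_0=0$ and $X_n=Y_n-Y_{n-1}=m_{n-q}+u_n$, where $q\in\{0,1,\dots\}$ and $m_j=0$ for $j\le0$. We call $n-q$ the {\em age} of the change. We assume throughout:
\begin{itemize}
\item[(A)] The $u_n$ are independent and $N(0,1)$ distributed.
\item[(M)] The drift is given and satisfies $m_1\ge m_2\ge\dots\ge0$.
\end{itemize}
Write $P_q$ for the law with change-point $q$, $P_\infty$ for the law without change, and $\calF_n$ for the history at time $n$. The log-likelihood ratio of $P_0$ to $P_\infty$ is $\ell(n)=\sum_{j\le n}m_jX_j-I(n)$. We put $I^{-1}(x)=\min\{n:I(n)\ge x\}$.

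A {\em rule} is a possibly randomized stopping time $T\ge1$. The minimax delay in the sense of Pollak (1985) is
$$
D(\gamma)=\inf_{T:\,E_\infty T\ge\gamma}\ \sup_{q}E_q(T-q\mid T>q),
$$
where $q$ ranges over the values with $P_\infty(T>q)>0$. We abbreviate $b=\log\gamma$.

\subsection{The monitoring procedures}\label{Proc}

To each candidate $q$ we attach a test which uses only $X_{q+1},X_{q+2},\dots$ and rejects at age $\tau_q\le\infty$. With $N=\lceil2\gamma\rceil$, the rule is
$$
T=\min\bigl\{N,\ \min_q(q+\tau_q)\bigr\}.
$$
Its delay is at most
\begin{equation}\label{delay}
\sup_q\sum_{0\le t<N}P_q(\tau_q>t).
\end{equation}
Suppose that $\{\tau_q<\infty\}$ is a union of events $F_i(q)$ with $P_\infty(F_i(q))\le\alpha_i$, and that $F_i(q)$ depends on $q$ only through $\lfloor q/\delta_i\rfloor$, where $\delta_i\le N$. Then $P_\infty(T<N)\le2N\sum_i\alpha_i/\delta_i$. We call $\sum_i\alpha_i/\delta_i$ the {\em false alarm rate}. It follows that $E_\infty T\ge\gamma$ if
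\begin{equation}\label{rate}
\sum_i\alpha_i/\delta_i\le1/(4N).
\end{equation}

Our tests combine kernel-weighted sums of several bandwidths, the wider ones being evaluated on coarser time grids. Take integers $0\le r_0<\dots<r_k$ and spacings $\delta_1,\dots,\delta_k$, each dividing the next. Put $q_l=\delta_l\lfloor q/\delta_l\rfloor$, $B_l=\{j:r_{l-1}+\delta_l\le j\le r_l\}$, and
\begin{equation}\label{blocks}
\nu_l^2=\sum_{j\in B_l}m_j^2,\qquad \xi_l(q)=\nu_l^{-1}\sum_{j\in B_l}m_jX_{q_l+j}.
\end{equation}
Blocks with $\nu_l=0$ are omitted. Since $0\le q-q_l<\delta_l$, these statistics have the following properties.
\begin{itemize}
\item[(B1)] $\xi_l(q)$ uses only times in $(q+r_{l-1},q+r_l]$. For fixed $q$, the $\xi_l(q)$ are therefore independent normal variables of variance one.
\item[(B2)] $E_\infty\xi_l(q)=0$, and $E_q\xi_l(q)\ge\nu_l$ by (M).
\item[(B3)] $(\xi_l(q),\dots,\xi_k(q))$ depends on $q$ only through $q_l$.
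\end{itemize}

\begin{remark}
Our tests use no data from before $q$, and their rejection events are increasing in the increments. Hence all results also hold for Lorden's criterion $\sup_q\operatorname{ess\,sup}E_q((T-q)_+\mid\calF_q)$. They also hold if the delay is maximized over the nonparametric class of all drifts $m'$ with $m'_j\ge m_j$ for $j\ge1$.
\end{remark}

\section{General fading drifts}\label{General}

For $1\le t\le\gamma$ define the convex set
$$
\calU(t,\gamma)=\Bigl\{\mu\in\R^t:\ \frac12\sum_{j=r}^t\mu_j^2\le\log\frac\gamma r\ \text{ for }r=1,\dots,t\Bigr\}.
$$
It describes the drifts which the stochastic trend can imitate. A stretch of length $\gamma$ offers about $\gamma/r$ distinct positions for the part of a drift beyond age $r$, and the information in that part must not exceed the logarithm of this number.

Let $\Delta(t,\gamma)$ be the Euclidean distance from $(m_1,\dots,m_t)$ to $\calU(t,\gamma)$, let $\Delta(0,\gamma)=0$, and put
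$$
D^\circ(\gamma)=\sum_{0\le t<\gamma}\exp\{-\Delta(t,\gamma)^2/2\}.
$$

\begin{theorem}\label{Th1}
There are absolute constants $\gamma_0$ and $C$ such that, under (A), the following holds for all $\gamma\ge\gamma_0$ and all drifts satisfying (M).
\begin{itemize}
\item[(i)] With $\rho=4\sqrt{b\log b}$,
$$
(1-1/b)\,D^\circ(\gamma e^{-\rho})\le D(\gamma)\le(1+1/b)\,D^\circ(\gamma e^{\rho}).
$$
\item[(ii)] We have
$$
\Bigl|\log D(\gamma)-\max_{0\le t<\gamma}\bigl\{\log(t+1)-\tfrac12\Delta(t,\gamma)^2\bigr\}\Bigr|\le C\,b^{3/4}(\log b)^{1/4}.
$$
\end{itemize}
\end{theorem}

Since the bounds are uniform, the drift may depend on $\gamma$, as it does under local alternatives.

\begin{remark}\label{Hull}
The distance is explicit. Let $t<\gamma$ and $m_t>0$. Form the greatest convex minorant of the origin and the points $(I(t)-I(r-1),\log(\gamma/r))$, $1\le r\le t$. If its linear pieces have widths $x_i$ and heights $y_i$, then
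$$
\tfrac12\Delta(t,\gamma)^2=\sum_i(\sqrt{x_i}-\sqrt{y_i})_+^2 .
$$
To see this, put $\lambda_j=\min(1,\sqrt{y_i/x_i})$ for the ages $j$ in piece $i$, and $\lambda_0=1$. The vector $\mu_j=\lambda_jm_j$ lies in $\calU(t,\gamma)$, and $m_j-\mu_j=\mu_j\sum_{r\le j}(\lambda_r^{-1}-\lambda_{r-1}^{-1})$. The summands are nonnegative and vanish unless the $r$th constraint is active. These are the Kuhn--Tucker conditions for the projection. Convex hulls of this kind are familiar from the generalized random energy model of Derrida (1985).
\end{remark}

\section{Asymptotics for square-root trends}\label{Root}

We now assume
\begin{itemize}
\item[(R)] $I(n)=a^2\log n+O(1)$ for some $a>0$.
\end{itemize}
The main example is the trend $m_1+\dots+m_n=a\sqrt{8n}$. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{Th2}
Assume (A), (M) and (R). As $\gamma\to\infty$,
$$
D(\gamma)\asymp
\begin{cases}
\gamma, & a<1,\\
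\gamma\,(\log\gamma)^{-1/2}, & a=1,\\
\gamma^{a(2-a)}(\log\gamma)^{-3a/2}, & 1<a<\varphi,\\
\gamma^{1/\varphi}(\log\gamma)^{-\varphi/2}, & a=\varphi,\\
\gamma^{1/(a^2-1)}, & a>\varphi .
\end{cases}
$$
Here $\asymp$ means that the ratio stays between two positive constants depending on the drift.
\end{theorem}

For $a<1$ the change carries infinite information, yet no rule gains more than a constant factor over stopping at time $\lceil\gamma\rceil$ without looking at the data. For $a>1$, formula (\ref{classical}) would give the order $\gamma^{1/a^2}$, and the true exponent is strictly larger.

\begin{remark}
Theorem~\ref{Th1} explains the second transition. For $t=\gamma^x$, the minorant in Remark~\ref{Hull} is a single segment up to bounded errors, so the exponent of the delay is
$$
\max_{0\le x\le1}\{x-(a\sqrt x-1)_+^2\}.
$$
For $a>1$ the unconstrained maximizer is $x=a^2/(a^2-1)^2$, which is less than one exactly when $a>\varphi$. In that case the expected delay comes from rare long runs which still end well before a false alarm is due. For $1<a<\varphi$ it comes from runs of length comparable to the ARL.
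\end{remark}

\begin{remark}
The value $a=1$ corresponds to the constant $\sqrt8$ of Davis and Monroe (1984). The logarithmic exponents $1/2$ and $3a/2$ are those of the partition function of a branching random walk; see Hu and Shi (2009) and A\"{\i}d\'ekon and Shi (2014). The exponent $\varphi/2$ arises because about $\sqrt{\log\gamma}$ bandwidths contribute equally and have to share the false alarm rate.
\end{remark}

\section{Asymptotics for slowly fading drifts}\label{Slow}

For information growing faster than logarithmically we use the following regularity condition.
\begin{itemize}
\item[(S)] $I(n)\to\infty$ and $\log n=g(I(n))+o(1)$, where $g$ is concave and differentiable on a half-line, $g'(x)\to0$, and $g'(x')/g'(x)\to1$ whenever $x\to\infty$ and $x'/x\to1$.
\end{itemize}
Under (S) we have $I^{-1}(b)\sim e^{g(b)}$.

\begin{theorem}\label{Th3}
Assume (A), (M) and (S). As $\gamma\to\infty$,
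$$
\log D(\gamma)=g(b)+(1+o(1))\,b\,g'(b)^2+o(1).
$$
In particular, (\ref{classical}) holds if and only if $\sqrt x\,g'(x)\to0$.
\end{theorem}

Thus (\ref{classical}) holds for $m_j=j^{-\alpha}$ with $0\le\alpha<1/2$. If $I(n)=c(\log n)^p+O(1)$ with $p>1$, then $g(x)=(x/c)^{1/p}$ and
$$
\frac{D(\gamma)}{I^{-1}(\log\gamma)}\to
\begin{cases}1,&p>2,\\ e^{1/(4c)},&p=2,\\ \infty,&1<p<2.\end{cases}
$$
For example, if $m_j^2=(\log j)/j$ for $j\ge3$, then $D(\gamma)\sim\exp(2\sqrt{\log\gamma}+1)$.

\section*{Appendix: Proofs}

For the lower bounds we interpolate the random walk by independent Brownian bridges. Then $Y_t$ is defined for real $t\ge0$, and under $P_q$ it is a Brownian motion with drift $m(t-q)$, where $m(u)=m_{\lceil u\rceil}$. Rules remain stopping times. We extend $I$ and $\ell$ by $I(t)=\frac12\int_0^tm^2$ and $\ell(t)=\int_0^tm\,dY-I(t)$. Let $\calG_r=\sigma(Y_t-Y_r:t\ge r)$.

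Truncating a rule does not increase its delay. It therefore suffices to consider rules with $\gamma\le\Gamma:=E_\infty T<\infty$. Since $\sum_{q\ge0}P_\infty(T>q)=\Gamma$, the delay of such a rule is at least
\begin{equation}\label{average}
\Gamma^{-1}\sum_{q\ge0}E_q(T-q)_+ .
\end{equation}

\subsection*{Three lemmas}

Let $\sigma$ be a $P_\infty$-a.s.\ finite stopping time of $(Y_t)$. Let $Z\ge0$ be a function of the path up to $\sigma$, with $\bar Z=E_\infty Z\in(0,\infty)$. Denote by $\sigma_q$ and $Z_q$ the same functionals of $(Y_{q+t}-Y_q)_{t\ge0}$, and put
$$
\calE=\sum_{r=0}^\infty\bigl\|E_\infty(Z\eins\{\sigma>r\}\mid\calG_r)\bigr\|_\infty .
$$

\begin{lemma}\label{Lower}
\begin{itemize}
\item[(i)] For every rule as above,
$$\Gamma^{-1}\sum_qE_\infty(Z_q;\,T>q+\sigma_q)\ge\bar Z-\sqrt{2\calE\bar Z/\gamma}.$$
\item[(ii)] If $(\sigma\vee1)e^{\ell(\sigma)}\ge AZ$ for a constant $A>0$, then
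$$D(\gamma)\ge A\bar Z\Bigl(1-\sqrt{2\calE/(\gamma\bar Z)}\Bigr).$$
In particular, $D(\gamma)\ge A\bar Z/2$ if $8\calE\le\gamma\bar Z$.
\item[(iii)] If $Z$ is an indicator, then $\calE\le1+E_\infty\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_qZ_q\eins\{q<T\le q+\sigma_q\}$. If both $q$ and $q+r$ contribute, where $r\ge0$, then $T>q$ and $\sigma_q>r$. Hence
$$
\Sigma^2\le2\sum_{q}\sum_{r\ge0}\eins\{T>q\}\,Z_q\eins\{\sigma_q>r\}\,Z_{q+r}.
$$
The event $\{T>q\}$ is independent of the other factors, and $Z_{q+r}$ is $\calG_{q+r}$-measurable. Thus $E_\infty\Sigma^2\le2\Gamma\calE\bar Z$. The sum in (i) equals $\Gamma\bar Z-E_\infty\Sigma$, so (i) follows from the Cauchy--Schwarz inequality.

On $\{T>q+\sigma_q\}$ we have $T-q\ge\sigma_q\vee1$. A change of measure at time $q+\sigma_q$ gives $E_q(T-q)_+\ge A\,E_\infty(Z_q;T>q+\sigma_q)$. Now (ii) follows from (i) and (\ref{average}). Part (iii) holds because $\{\sigma>r\}$ is independent of $\calG_r$.
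\end{proof}

\begin{lemma}\label{OneSided}
Suppose $I(n)\to\infty$, and let $0<p<1$ and $\gamma\ge1$. There is an integer-valued stopping time $\tau$ with $D(\gamma)\le E_0\tau$ and
$$
E_0e^{pI(\tau)}\le\exp\Bigl\{\frac p{1-p}(b+C)\Bigr\},
$$
where $C$ depends only on $m_1$.
\end{lemma}

\begin{proof}
For $H>0$ let $\tau=\min\{n:\ell(n)+pI(n)\ge H\}$, which is finite under $P_0$. The increments of $\ell+pI$ are normal, with mean at most $m_1^2$ and standard deviation at most $m_1$. So the mean overshoot given $\tau=n$ is at most $C_0=m_1^2+m_1$.

The process $\exp\{pI-p(\ell+pI)\}$ is a positive $P_0$-martingale of mean one. Optional stopping and Jensen's inequality give $E_0e^{pI(\tau)}\le e^{p(H+C_0)}$. Consequently
$$
P_\infty(\tau<\infty)=E_0e^{-\ell(\tau)}\le e^{-H+p(H+C_0)}.
$$
Choose $H$ so that $H+C_0=(\log4N+C_0)/(1-p)$, and attach this test to every $q$. Then (\ref{rate}) holds with spacing one, and (\ref{delay}) is at most $E_0\tau$.
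\end{proof}

In the next lemma, Brownian motion has variance $2$ per unit time. For $n\ge1$ and $0\le s\le n$ put
$$
d(s)=\min(s,n-s),\qquad\psi_n(s)=\frac{(1+s)(1+n-s)}{1+n}.
$$
Then $\max\{1,(1+d)/2\}\le\psi_n\le1+d$. Call $f\in C^2[0,n]$ {\em admissible} with constant $\kappa$ if $|f''|\le\kappa(1+d)^{-2}$ and $|f(n)-f(0)|\le\kappa\log(1+n)$. The curves $c_0+c_1\log(1+s)+c_2\log(1+n-s)$ are admissible, with a constant depending only on $c_1,c_2$. So are their restrictions to subintervals of length at least one.

Let $p(x,y)$ be the $N(0,2n)$ density at $f(n)+y-f(0)-x$, multiplied by the probability that the Brownian bridge from $f(0)+x$ to $f(n)+y$ stays above $f$. For integer $n$, define $\widehat p(x,y)$ in the same way, with the constraint imposed only at the times $1,\dots,n-1$. Given either endpoint, these are sub-probability densities for the other.

\begin{lemma}\label{Ballot}
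For admissible $f$ the following holds, with constants depending only on $\kappa$.
\begin{itemize}
\item[(i)] $p(x,y)\le Cxy\,n^{-3/2}e^{-(x-y)^2/(8n)}$ for $x,y>0$.
\item[(ii)] $p(x,y)\ge cxy\,n^{-3/2}$ for $0<x,y\le2\sqrt n$.
\item[(iii)] $\widehat p(x,y)\le C(1+|x|)(1+y)\,n^{-3/2}e^{-(x-y)^2/(8n)}$ for $x\in\R$ and $y\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
The normal density is at most $Cn^{-1/2}e^{-(x-y)^2/(8n)}$, and it is at least $cn^{-1/2}$ in the range of (ii). For (i) and (ii) it thus suffices to show that the bridge probability is of order $xy/n$ when $xy\le4n$.

Let $f_0$ be $f$ minus its chord. Let $U$ be a bridge from $x$ to $y$, with mean $\bar U$. By the Cameron--Martin formula and integration by parts,
$$
P(U>f_0)=E(e^\Xi;\,U>0),\qquad\Xi=\frac12\int f''(U-\bar U)-\frac14\int(f_0')^2 .
$$
The Green function of $[0,n]$ is at most $\sqrt{d(s)d(s')}$. Hence $\int(f_0')^2\le(\int|f''|\sqrt d)^2\le C$. Also $P(U>0)=1-e^{-xy/n}\asymp xy/n$.

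Given $U>0$, the process $U$ is a three-dimensional Bessel bridge. It has the law of $|(1-s/n)\mathbf x+(s/n)\mathbf y+\beta_s|$, where $|\mathbf x|=x$, $|\mathbf y|=y$, and $\beta$ is a bridge from $0$ to $0$ in $\R^3$, independent of the direction of $\mathbf y$. Therefore
$$
|U_s-\bar U_s|\le|\beta_s|+2\min\{(1-s/n)x,(s/n)y\}\le|\beta_s|+4\sqrt{d(s)}.
$$
The coordinates of $\beta_s/\sqrt{d(s)}$ are normal with variance at most $2$, and the measure $(1+d)^{-2}\sqrt d\,ds$ has bounded mass. Jensen's inequality for this measure gives $E(e^{|\Xi|}\mid U>0)\le C$. This proves (i) and (ii).

For (iii), first let $x\ge0$ and put $\tilde f=f-K-\log\psi_n$. Condition on the path at integer times, and suppose that it lies on or above $f$ there. Its linear interpolation is then at least $f-\kappa$. A bridge of unit length falls more than $v$ below its chord with probability $e^{-v^2}$. By a union bound, for large $K=K(\kappa)$ the path stays above $\tilde f$ with conditional probability at least $1/2$. Now apply (i) to $\tilde f$ and $(x+K,y+K)$. If $x<0$, first lower the curve by $|x|$, which replaces $(x,y)$ by $(0,y+|x|)$.
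\end{proof}

\subsection*{Proof of Theorem~\ref{Th1}}

In this proof $b$ exceeds a sufficiently large absolute constant.

\medskip\noindent{\em Lower bound in (i).}
Let $\gamma_1=\gamma e^{-\rho}$ and $1\le t<\gamma_1$. Let $\mu\in\calU(t,\gamma_1)$ attain the distance $\Delta=\Delta(t,\gamma_1)$, and write $P^\mu_q$ for the law with drift $\mu$ in place of $m$. Put $z=2\sqrt{b\log4b}$ and
$$
G=\Bigl\{\max_{r\le t}\sum_{j=r}^t\mu_j(X_j-\mu_j)\le z\Bigr\},\qquad Z=\eins_G\exp\sum_{j\le t}(\mu_jX_j-\mu_j^2/2),\qquad\sigma=t.
$$
Since $\|\mu\|^2\le2b$, the exponential maximal inequality gives $\bar Z=P^\mu_0(G)\ge1-1/(4b)$. For $r<t$, integrating out $X_1,\dots,X_r$ yields
$$
E_\infty(Z\mid\calG_r)\le\exp\Bigl\{z+\frac12\sum_{j>r}\mu_j^2\Bigr\}\le\frac{e^z\gamma_1}{r+1}.
$$
Thus $\calE\le(1+b)e^z\gamma_1$, and $\sqrt{2\calE/\gamma}\le1/(4b)$. Put $\pi_q=P_\infty(T>q)/\Gamma$ and $p_q=P_q^\mu(T>q+t\mid T>q)$. Lemma~\ref{Lower}(i) gives
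$$\sum_q\pi_qp_q\ge1-1/(2b).$$

Given $T>q$, the likelihood ratio of $P_q$ to $P^\mu_q$ at time $q+t$ is $e^{\Delta\zeta-\Delta^2/2}$, where $\zeta$ is standard normal under $P_q^\mu$. Among events of probability $p_q$, its integral is smallest on one of the form $\{\zeta\le x\}$. If $p_q\ge1/2$, symmetry gives $E(e^{\Delta\zeta};|\zeta|\le x)\ge2p_q-1$. So in all cases
$$
P_q(T>q+t\mid T>q)\ge(2p_q-1)e^{-\Delta^2/2}.
$$
Average with the weights $\pi_q$ and sum over $t$; the term $t=0$ contributes one. By (\ref{average}), the delay is at least $(1-1/b)D^\circ(\gamma_1)$.

\medskip\noindent{\em Upper bound in (i).}
Now put $\gamma_1=\gamma e^{3\sqrt{b\log b}}$ and $R=\lceil e^{\sqrt{b\log b}}\rceil$. The {\em checkpoints} are those ages $I^{-1}(i/2)$, for integers $1\le i\le50b$, which exist and are less than $N$.

For a checkpoint $t'$, let $k\ge1$ be minimal with $R^k\ge t'$. Then $k\le\sqrt{b/\log b}+2$ and $R^k<\gamma_1$. Use (\ref{blocks}) with $r_0=0$, $r_l=\min(R^l,t')$ and $\delta_l=R^{(l-2)_+}$. Reject at age $t'$ if $\xi(q)$ lies outside
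$$
\calC=\Bigl\{x:\ \frac12\sum_{i\ge l}(x_i)_+^2\le\log(\gamma_1/R^l)\ \text{ for }l=1,\dots,k\Bigr\}.
$$
Chernoff's bound with parameter $1-1/b$ gives $P(\chi_k^2/2>v)\le e^2b^{k/2}e^{-v}$ for $v\le2b$. By (B3), the $l$th constraint contributes at most $e^2b^{k/2}R^2/\gamma_1$ to the false alarm rate. We have $b^{k/2}R^2\le4b\,e^{2.5\sqrt{b\log b}}$, and there are at most $50b^2$ constraints in all. Hence (\ref{rate}) holds.

Fix $t<N$. If $2I(t)<1$, then $\Delta(t,\gamma e^\rho)=0$, and we bound $P_q(\tau_q>t)$ by one. Otherwise let $t'$ be the last checkpoint not exceeding $t$. The set $\calC$ is convex and closed under decreasing coordinates. By (B1), (B2) and a separating hyperplane,
\begin{equation}\label{miss}
P_q(\tau_q>t)\le\exp\{-\operatorname{dist}(\nu,\calC)^2/2\}.
\end{equation}

Let $\tilde m\in\R^t$ equal $m$ on $\bigcup_lB_l$ and zero elsewhere. Ages in $(r_{l-1},r_l]$ are left out of $B_l$ only if $l\ge3$. By (M), their contribution to $\sum m_j^2$ is at most
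$$
\delta_lm_{r_{l-1}}^2\le\frac1{R-1}\sum_{r_{l-2}<j\le r_{l-1}}m_j^2 .
$$
Thus $\|\nu\|^2=\|\tilde m\|^2\ge2I(t')\{1-1/(R-1)\}$.

If $2I(t)>50b$, then $\|\nu\|\ge7\sqrt b$, while $\|x_+\|\le2\sqrt b$ on $\calC$. As $\|\nu-x\|\ge\|\nu-x_+\|$, the bound (\ref{miss}) is at most $e^{-12b}$. These values of $t$ contribute at most $1/b$ to (\ref{delay}).

If $2I(t)\le50b$, then $2I(t)-2I(t')<1$, so $\tilde m$ is within distance $2$ of $(m_1,\dots,m_t)$. For $x\in\calC$, the vector $\mu=\sum_l(x_l)_+\nu_l^{-1}m\eins_{B_l}$ lies in $\calU(t,\gamma_1)$ and satisfies $\|\tilde m-\mu\|=\|\nu-x_+\|$. Therefore
$$
\operatorname{dist}(\nu,\calC)\ge(\Delta(t,\gamma_1)-2)_+\ge\Delta(t,\gamma e^\rho).
$$
For the last inequality, note that $2\sqrt{2\log\gamma_1}+2\le\sqrt{b\log b}$, so $\calU(t,\gamma e^\rho)$ contains the $2$-neighbourhood of $\calU(t,\gamma_1)$. Now (\ref{delay}) gives $D(\gamma)\le D^\circ(\gamma e^\rho)+1/b$. Since $D^\circ\ge1$, this proves (i).

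\medskip\noindent{\em Proof of (ii).}
Let $M(\gamma)\ge0$ be the maximum in (ii). It is nondecreasing in $\gamma$. Since $\Delta(t,\gamma)$ is nondecreasing in $t$, we have $e^{M(\gamma)}\le D^\circ(\gamma)\le(2+b)e^{M(\gamma)}$. By (i), it suffices to show that $M(\gamma'e^\rho)\le M(\gamma')+C\sqrt{b\rho}$ for $\gamma'\in\{\gamma e^{-\rho},\gamma\}$.

Let $t$ attain $M(\gamma'e^\rho)$, so that $\Delta(t,\gamma'e^\rho)\le2\sqrt b$. Put $t_1=\min(t,\lceil\gamma'\rceil-1)$. Given $\mu\in\calU(t_1,\gamma'e^\rho)$, shrink its coordinates so that each tail sum $v_r=\frac12\sum_{j\ge r}\mu_j^2$ becomes $(v_r-\rho)_+$. The result lies in $\calU(t_1,\gamma')$ and is within distance $\sqrt{2\rho}$ of $\mu$. Hence
$$\Delta(t_1,\gamma')\le\Delta(t,\gamma'e^\rho)+\sqrt{2\rho}.$$
Together with $\log(t_1+1)\ge\log(t+1)-\rho-1$, this gives the claim. \qed

\subsection*{Proof of Theorem~\ref{Th2}}

Constants may now depend on the drift. By (M) and (R), $0<m_j^2\le C/j$. Define $t(s)$ by $I(t(s))=a^2s$, so that $1+t(s)\asymp e^s$. Put
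$$
w_s=\frac1a\int_0^{t(s)}m\,dY-2s,\qquad\text{so that}\qquad\ell(t(s))=aw_s+a(2-a)s.
$$
Let $P^*$ be the law with drift $m/a$ and change-point $0$. Under $P^*$, the process $w$ is a driftless Brownian motion with variance $2$ per unit time. Up to time $t(s)$,
\begin{equation}\label{tilt}
\frac{dP_\infty}{dP^*}=e^{-w_s-s},\qquad\frac{dP_0}{dP^*}=e^{(a-1)w_s-(a-1)^2s}.
\end{equation}
If $\sigma=t(\varsigma)$ for a stopping time $\varsigma$ of $w$, and $Z$ is an indicator, then Lemma~\ref{Lower}(iii) gives
\begin{equation}\label{energy}
\calE\le CE_\infty e^{\varsigma}=C+C\int_0^\infty E^*(e^{-w_s};\,\varsigma>s)\,ds .
\end{equation}

\medskip\noindent{\em Lower bound for $a\ge\varphi$.}
Put $\vartheta=a-1/a\ge1$ and $v_s=w_s+(2-\vartheta)s$. Then $s+\ell(t(s))=av_s$. Let $\varsigma$ be the first time at which $w_s=-1$ or $v_s=H$. Put $G=\{v_\varsigma=H\}$ and $Z=\eins_G$. We may take $A=ce^{aH}$ in Lemma~\ref{Lower}(ii). Under $P^*$, the Green function of $w$, started at $0$ and killed at $-1$, is at most one. So $\calE\le C$ by (\ref{energy}).

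The process $e^{\vartheta v_s}$ is a $P_\infty$-martingale. Under the law $\tilde P$ which it defines, $v$ has drift $\vartheta$ and $w$ has drift $2\vartheta-2$. Moreover $\bar Z=e^{-\vartheta H}\tilde P(G)$.

If $a>\varphi$, then $\tilde P(G)\ge\tilde P(\inf w>-1)>0$. Take $\vartheta H=b-K$ with a large constant $K$. Then $8\calE\le\gamma\bar Z$, and
$$D(\gamma)\ge c\gamma^{a/\vartheta-1}=c\gamma^{1/(a^2-1)}.$$

If $a=\varphi$, then $\vartheta=1$, and $G$ occurs whenever $w>-1$ on $[0,H+1]$. Hence $\tilde P(G)\ge cH^{-1/2}$. The choice $H=b-\frac12\log b-K$ gives $8\calE\le\gamma\bar Z$ and $D(\gamma)\ge c\gamma^{\varphi-1}b^{-\varphi/2}$. Recall that $\varphi-1=1/\varphi$.

\medskip\noindent{\em Lower bound for $1<a<\varphi$.}
Put $n=b-K$ and
$$f(s)=-1-\tfrac32\log(1+s)+2\log\psi_n(s).$$
Let $\varsigma$ be the minimum of $n$ and the first time at which $w_s=f(s)$. Let $Z=\eins_G$, where $G=\{w>f\text{ on }[0,n]\}$. By Lemma~\ref{Ballot}(i) on $[0,s]$, and trivially for $s\le1$,
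$$
E^*(e^{-w_s};\,\varsigma>s)\le Ce^{-f(s)}(1+s)^{-3/2}\le C\psi_n(s)^{-2},\qquad s<n.
$$
Hence $\calE\le C$. By (\ref{tilt}) and Lemma~\ref{Ballot}(ii), $\bar Z\ge ce^{-n-f(n)}n^{-3/2}\ge ce^{-n}$. These constants do not depend on $K$, so $8\calE\le\gamma\bar Z$ for large $K$. On $G$ we have $\sigma e^{\ell(\sigma)}\ge ce^{n+a(2-a)n}n^{-3a/2}$. Lemma~\ref{Lower}(ii) yields $D(\gamma)\ge c\gamma^{a(2-a)}b^{-3a/2}$.

\medskip\noindent{\em Lower bound for $a\le1$.}
Put $n=b-K$, $\sigma=t(n)$ and
$$z_u=\ell(\sigma)-\ell(t(n-u))-a^2u,\qquad0\le u\le n.$$
Under $P_0$ this is a driftless Brownian motion with variance $2a^2$ per unit time. We take $Z=e^{\ell(\sigma)}\eins_G$ for an event $G$ specified below. Then $\bar Z=P_0(G)$, and we may use $A=\sigma$. For an integer $r<\sigma$, write $r=t(s)$ and $u=n-s$. We have $e^u\asymp e^n/(1+r)$ and
$$
E_\infty(Z\mid\calG_r)=e^{a^2u+z_u}P_0(G\mid\calG_r).
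$$

If $a<1$, let $G=\{z_u\le K_1+(1-a^2)u/2\text{ for all }u\}$, with $K_1$ so large that $P_0(G)\ge1/2$ for all $n$. Then
$$\calE\le C\sum_{r<\sigma}\{e^n/(1+r)\}^{(1+a^2)/2}\le Ce^n.$$

If $a=1$, let $G=\{z_u\le1-3\log(1+u)\text{ for all }u\}$. Integrating Lemma~\ref{Ballot}(ii), applied to $-z$, gives $P_0(G)\ge cn^{-1/2}$. By the reflection principle,
$$P_0(G\mid\calG_r)\le C(2-z_u)(1+s)^{-1/2}\,\eins\{z_u\le1-3\log(1+u)\}.$$
Since $e^z(2-z)\le Ce^{2z/3}$ for $z\le1$, we obtain $E_\infty(Z\mid\calG_r)\le Ce^u(1+u)^{-2}(1+s)^{-1/2}$. Grouping the values of $r$ according to $\lfloor s\rfloor$ gives $\calE\le Ce^nn^{-1/2}$.

In both cases $8\calE\le\gamma\bar Z$ for large $K$. Hence $D(\gamma)\ge c\gamma P_0(G)$, as required.

\medskip\noindent{\em Upper bound for $a<1$ and $a>\varphi$.}
For $a<1$ take $T=\lceil\gamma\rceil$. For $a>\varphi$ apply Lemma~\ref{OneSided} with $p=a^{-2}$, noting that $n\le Ce^{pI(n)}$.

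\medskip\noindent{\em Upper bound for $1\le a\le\varphi$.}
Let $L=\lfloor b\rfloor$ and $r_l=\lceil t(l+l_0)\rceil$, with a constant $l_0$ fixed below. For each $n=1,\dots,L$ we perform one test at age $r_n$. It uses (\ref{blocks}) with $k=n$, where $\delta_l$ is the least power of two which is at least $e^l\psi_n(l)^{-2}$. This quantity exceeds $1/2$ and increases in $l\ge1$. So each spacing divides the next, and $\delta_l\le2e^l\psi_n(l)^{-2}\le N$. Further,
$$
\nu_l^2\ge2a^2-\delta_lm_{r_{l-1}}^2\ge2a^2-Ce^{-l_0}\psi_n(l)^{-2}.
$$
Fix $l_0$ so large that the right side is always positive. Then
\begin{equation}\label{loss}
\sum_{l\le n}(2a-\sqrt2\,\nu_l)_+\le C .
\end{equation}

Put $S_l=\sum_{i\le l}(\sqrt2\,\xi_i(q)-2)$ and
$$f(s)=\tfrac32\log(1+n-s)-4\log\psi_n(s).$$
For a threshold $y=y_n\ge1$, the test rejects if
$$
y-(S_n-S_l)\le f(l)\quad\text{for some }0\le l<n .
$$

Let $F_l$ be the event that $l$ is the largest such index. By (B3), it depends on $q$ only through $q_{l+1}$. Under $P_\infty$, the sequence $(S_l)$ has the same law as $(w_l)$. Write $x=y-(S_n-S_l)-f(l)$ and note that $f(n)=0$. By (\ref{tilt}) and Lemma~\ref{Ballot}(iii) on $[l,n]$,
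$$
P_\infty(F_l)=\int_{-\infty}^0e^{x+f(l)-y-(n-l)}\,\widehat p(x,y)\,dx\le C\psi_n(l)^{-4}e^{l-n-y}\,y\,e^{-y^2/(8n)}.
$$
Since $1/\delta_{l+1}\le4e^{-l}\psi_n(l)^2$, the $n$th test has false alarm rate
\begin{equation}\label{alpha}
\alpha_n\le Ce^{-n-y}\,y\,e^{-y^2/(8b)} .
\end{equation}

Let $\beta_n$ be the supremum over $q$ of the $P_q$-probability that this test does not reject. By (B2) and (\ref{loss}), under $P_q$ we have $S_n-S_l\ge S'_n-S'_l-C$ for all $l$, where $(S'_l)$ has the $P_0$-law of $(w_l)$. With $y'=y+C$, formula (\ref{tilt}) gives
$$
\beta_n\le\int_0^\infty e^{(a-1)(y'-f(0)-x)-(a-1)^2n}\,\widehat p(x,y')\,dx .
$$
We apply Lemma~\ref{Ballot}(iii). If $a>1$, we also use $e^{-v^2/(8n)}\le Ce^{-c|v|/\sqrt n}$ with $c=(a-1)/2$. This yields
\begin{equation}\label{beta}
e^n\beta_n\le
\begin{cases}
Ce^ny^2n^{-1/2},&a=1,\\
Ce^{a(2-a)n+(a-1)y}\,n^{-3a/2}\,y\,e^{-cy/\sqrt b},&a>1.
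\end{cases}
\end{equation}
By (\ref{delay}), the delay is at most $C+C\sum_{n\le L}e^n\beta_n$. It remains to choose the thresholds. Put $u=L-n$.

If $1\le a<\varphi$, take $y_n=K+u+3\log(1+u)$. By (\ref{alpha}), $\sum_n\alpha_n\le CKe^{-K}/\gamma$, so (\ref{rate}) holds for large $K$. Use $1/n\le(1+u)/L$ in (\ref{beta}). Then $e^n\beta_n$ is at most the asserted order of $D(\gamma)$ multiplied by $C(1+u)^Ce^{(a^2-a-1)u}$. This factor is summable in $u$, because $a^2-a-1<0$.

If $a=\varphi$, take $y_n=K+u+\log b$. Since $\sum_ny_ne^{-y_n^2/(8b)}\le Cb$, we get $\sum_n\alpha_n\le Ce^{-K}/\gamma$, and (\ref{rate}) holds for large $K$. Now $a(2-a)=a-1=1/\varphi$, so (\ref{beta}) becomes
$$
e^n\beta_n\le C\gamma^{1/\varphi}b^{\varphi-1}n^{-3\varphi/2}\,y_ne^{-cy_n/\sqrt b}.
$$
The terms with $n\ge L/2$ sum to at most $C\gamma^{1/\varphi}b^{\varphi-1}b^{-3\varphi/2}\,b=C\gamma^{1/\varphi}b^{-\varphi/2}$. The remaining terms have $y_n\ge L/2$ and are negligible. \qed

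\subsection*{Proof of Theorem~\ref{Th3}}

Put $\eta=g'(b)$, which is positive and tends to zero.

\medskip\noindent{\em Upper bound.}
Let $\varepsilon>0$. By (S) and concavity there is an $n_0$, independent of $b$, such that $n\le n_0+\exp\{\varepsilon+g(b)+\eta(I(n)-b)\}$ for all $n$. Lemma~\ref{OneSided} with $p=\eta$ gives
$$
D(\gamma)\le n_0+\exp\Bigl\{\varepsilon+g(b)+\frac{\eta^2b+C\eta}{1-\eta}\Bigr\}.
$$
Since $g(b)\to\infty$ and $\varepsilon$ is arbitrary, this is the required bound.

\medskip\noindent{\em Lower bound.}
Now define $t(x)$ by $I(t(x))=x$. By (S), $\log t(x)=g(x)+o(1)$, and in particular $t(x)\le Ce^{x/8}$. Under $P_\infty$, the process $\lambda_x=\ell(t(x))$ is a Brownian motion with variance $2$ per unit time and drift $-1$.

Fix a large $K$, and put $H=(b-K)/(1-\eta)$ and $v_x=\lambda_x+\eta x$. Let $\varsigma$ be the first time at which $\lambda_x=-K$ or $v_x=H$. Take $\sigma=t(\varsigma)$ and $Z=\eins_G$, where
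$$
G=\bigl\{v_\varsigma=H,\ |\varsigma-H/(1-\eta)|\le K\sqrt b\bigr\}.
$$
We have $P_\infty(\varsigma>x)\le P_\infty(\lambda_x>-K)\le e^{K/2-x/4}$. Hence $\calE\le Ce^{K/2}$, with $C$ independent of $K$.

Under the law $\tilde P$ defined by the martingale $e^{(1-\eta)v_x}$, the process $v$ has drift $1-\eta$ and $\lambda$ has drift $1-2\eta$. The passage time of $v$ to $H$ has mean $H/(1-\eta)$ and variance $2H/(1-\eta)^3$. For large $b$, Chebyshev's inequality therefore gives $\tilde P(G)\ge1-3K^{-2}-e^{-K/2}$. Also
$$
\bar Z=e^{-(1-\eta)H}\tilde P(G)=e^K\tilde P(G)/\gamma,
$$
so that $\calE/(\gamma\bar Z)\le Ce^{-K/2}$.

On $G$ we have $|\varsigma-b|=O(\eta b+\sqrt b)=o(b)$. By (S), uniformly on $G$,
$$
\log\bigl(\sigma e^{\ell(\sigma)}\bigr)=g(\varsigma)-\eta\varsigma+H+o(1)=g(b)-\eta b+H+o(1+\eta^2b).
$$
Lemma~\ref{Lower}(ii) now yields
$$
\log D(\gamma)\ge g(b)+\eta(H-b)-o(1+\eta^2b)-\varepsilon_K,
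$$
where $\varepsilon_K\to0$ as $K\to\infty$. Finally, $\eta(H-b)=(\eta^2b-\eta K)/(1-\eta)$. Letting first $\gamma\to\infty$ and then $K\to\infty$ completes the proof. \qed

\end{document}
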